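# Non-Classifiability of Minimal Nonlinear Stochastic Realizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A realization of two random variables is a state, computable from the pair, that makes them conditionally independent. The σ-algebraic realization problem, raised by van Putten and van Schuppen in 1979, asks for a characterization and a classification of the minimal realizations. Both are available in the linear theory. We show that neither exists in the nonlinear theory, in a precise sense.

For every pair in which both variables carry private randomness, we prove a dichotomy. If the information recoverable from each variable separately explains their dependence, there is exactly one minimal realization. Otherwise the minimal realizations form a complete coanalytic set, so no Borel criterion recognizes them and no Borel map parametrizes them. The second alternative already holds for the past and future of a Gaussian AR(1) process. The proof builds a two-layer latent variable that can be decoded only from the two views together, and identifies its layers one after the other inside any smaller realization. For countably valued states, we give a necessary and sufficient condition for minimality.

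## 1 Introduction

A state explains the dependence between two observations $X$ and $Y$ by making them conditionally independent. In system theory, $X$ and $Y$ are the past and the future of a process. One looks for states that are functions of the observations and from which nothing can be discarded. For linear states the theory is complete: minimality is equivalent to observability together with constructibility, and all minimal states can be parametrized [8, 9, 12].

Van Putten and van Schuppen [11, 13] posed the same two questions for arbitrary σ-fields, as the basis of a nonlinear realization theory. Observability and constructibility remain necessary there, but they are no longer sufficient. Van Schuppen [14] obtained partial results for finite σ-fields. We know of no general characterization or classification, and of no earlier result that rules one out. Appendix A discusses the literature further.

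This paper answers both questions in the negative. The starting point is the work of Kong et al. [7] on latent hierarchical causal models. They observed that a shared latent variable can be pinned down when it is recoverable from two views *jointly*, even though neither view recovers it alone. They then repeated this step through the layers of a hierarchy. Their joint recoverability is the requirement that a state be a function of the observations. We design jointly recoverable states so rigid that every way of shrinking them can be described, and we encode an infinite tree in that description. The results are the following.

- We construct a two-layer state and determine what every smaller realization must retain (Theorems 3.1 and 3.2).
- For all pairs with private randomness, we show that the set of minimal realizations is either a single point or complete coanalytic (Theorem 3.3). In the second case there is no Borel criterion and no Borel parametrization (Corollary 3.4).
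- We characterize minimality for countably valued states and arbitrary views (Theorem 3.5).
- We apply the dichotomy to Gaussian vectors, Markov chains and Markovian realizations of a Gaussian moving average (Section 4).

## 2 The σ-Algebraic Realization Problem

Let $X$ and $Y$ take values in standard Borel spaces. All σ-fields are taken modulo null sets. Let $\mathbb S$ be the set of sub-σ-fields of $\sigma(X,Y)$. Each of them is generated by a random variable $S=f(X,Y)$, and we do not distinguish variables that generate the same σ-field.

**Definition 2.1 (Realizations).** A *realization* is a variable $S=f(X,Y)$ with $X\perp Y\mid S$. A *reduction* of $S$ is a realization $W$ that is a function of $S$. We call $S$ *minimal* if $\sigma(W)=\sigma(S)$ for every reduction $W$. The set of minimal realizations is denoted by $\mathbb M\subset\mathbb S$.

**Definition 2.2 (Observability and constructibility).** A realization $S$ is *observable* if it is a function of the conditional law $\mathbb P(Y\in\cdot\mid S)$. It is *constructible* if it is a function of $\mathbb P(X\in\cdot\mid S)$.

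The problem has two parts.

1. **Characterization:** find a necessary and sufficient condition for a realization to be minimal.
2. **Classification:** given $(X,Y)$, parametrize $\mathbb M$.

To prove that a task is impossible, we must say what would count as carrying it out. Identify $\mathcal G\in\mathbb S$ with the conditional expectation $E_{\mathcal G}$ on $L^2$, and use the strong operator topology. Conditional expectations are exactly the orthogonal projections that preserve positivity and constants [1], so $\mathbb S$ is a Polish space. We ask only that a criterion define a Borel subset of $\mathbb S$, and that a parametrization be a Borel map from a standard Borel space onto $\mathbb M$. This is the standard used for classification problems in ergodic theory [4]. It admits every criterion assembled from countably many of the usual operations on σ-fields (Corollary 3.4).

A set is *analytic* if it is a Borel image of a standard Borel space, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic set is its preimage under some Borel map. A complete coanalytic set is not analytic, and hence not Borel. We use one classical example: the well-founded trees on $\mathbb N$, that is, those with no infinite branch, form a complete coanalytic set [6, §27.A].

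**Condition 2.3 (Private randomness).** We have $\sigma(X)=\sigma(X',\varepsilon_1)$ and $\sigma(Y)=\sigma(Y',\varepsilon_2)$, where $\varepsilon_1,\varepsilon_2$ have atomless laws and $(X',Y')$, $\varepsilon_1$, $\varepsilon_2$ are independent.

The law of $(X',Y')$ is arbitrary. The condition only says that each view contains some continuous noise that is irrelevant to the other. Innovations supply such noise for the past and future of many processes.

## 3 Minimality of Nonlinear Realizations

Section 3.1 introduces a jointly recoverable state for two independent views. Section 3.2 adds a second layer, which forces every reduction to retain a function of our choice. Section 3.3 chooses this function so that minimality expresses well-foundedness of a tree. Section 3.4 treats countably valued states.

### 3.1 Rigidity of the Basis Model

Let $K$ be a countably infinite product of copies of the field $\mathbb F_3$. For $z=(p,q)\in K^2$, define
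$$\ell_1=p,\qquad \ell_2=q,\qquad r_1=p+q,\qquad r_2=p-q .$$
Any two of these forms together define an automorphism of $K^2$. Let $Z=(p,q)$ be uniform on $K^2$, let $I,J$ be uniform on $\{1,2\}$, and let the three be independent. The *basis model* is
$$U=(I,\ell_I(Z)),\qquad V=(J,r_J(Z)). \tag{1}$$
The views $U$ and $V$ are independent and uniform on $\{1,2\}\times K$. The map $(Z,I,J)\mapsto(U,V)$ is a bijection, but neither view determines $Z$.

**Theorem 3.1.** *Suppose that a probability law on $K^2$ makes $\ell_i$ and $r_j$ independent for all $i,j$. Then it is uniform on a coset of $H\times H$ for some closed subspace $H\subset K$. In particular, $\ell_1\perp\ell_2$ and $r_1\perp r_2$.*

Appendix B.1 contains the proof.

**Interpretation.** Equation (1) is an algebraic instance of the basis model of [7], with shared variable $Z$ and private variables $I,J$. A reduction can forget part of $Z$ only by forgetting the same subspace in $p$ and in $q$. The smallest set that can be collapsed is an affine plane with nine points.

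**Comparison with prior work.** Kong et al. compare two models through the supports of their Jacobians. Our competing states are only measurable, and we use the supports of Fourier transforms and of conditional laws. Theorem 3.1 is an elementary result of Kac–Bernstein type; see [2] for that theory on groups.

### 3.2 Local Identifiability of a Two-Layer State

All atomless standard probability spaces are isomorphic. Under Condition 2.3 we may therefore write
$$X=(U,A,X'),\qquad Y=(V,B,Y').$$
Here $U,V$ are as in (1), $A,B$ are standard normal, and $U$, $V$, $A$, $B$, $(X',Y')$ are independent. Fix Borel kernels $m,n$ for the two *predictors*
$$M=m(X')=\mathbb P(Y'\in\cdot\mid X'),\qquad N=n(Y')=\mathbb P(X'\in\cdot\mid Y').$$
Call a pair of laws $(\mu,\nu)$ a *product component* if $m=\nu$ holds $\mu$-almost everywhere and $n=\mu$ holds $\nu$-almost everywhere. Let $D$ be the event that $(N,M)$ is a product component.

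Given a continuous function $\theta:K\to\mathbb R$, split $D^c$, up to a null set, into
$$\mathsf L=D^c\cap\{B>A-\theta(p)\},\qquad \mathsf R=D^c\cap\{A>B+\theta(p)\}.$$
Define the second layer $\zeta$ and the state $S_\theta$ by
$$\zeta=\begin{cases}(\text{left},A,M)&\text{on }\mathsf L,\\ (\text{right},B,N)&\text{on }\mathsf R,\end{cases}
\qquad
S_\theta=\begin{cases}M&\text{on }D,\\ (Z,\zeta)&\text{on }D^c.\end{cases} \tag{2}$$
For a reduction $W$, we write $\mathbb P_w$ for the conditional law given $W=w$.

**Theorem 3.2.** *The state $S_\theta$ is an observable and constructible realization. If $W$ is a reduction of $S_\theta$, then for almost every $w$ one of the following holds under $\mathbb P_w$.*

1. *$D$ has probability one and $S_\theta$ is constant.*
2. *$D$ has probability zero, $\zeta$ and $\theta(p)$ are constant, and $Z$ is uniform on a coset of $H\times H$ for a closed subspace $H\subset K$.*

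Appendix B.2 contains the proof.

**Interpretation.** A race between $A$ and $B$ decides which predictor is stored, and the first layer sets the handicap $\theta(p)$. Every reduction must retain the whole second layer, and with it the handicap. It can therefore collapse only affine subspaces that lie inside level sets of $\theta$.

**Discussion on assumptions.** The event $D$ isolates the part of the law whose dependence is explained by a variable visible in each view separately. The race is used only outside $D$, where the remaining dependence prevents its two outcomes from being merged.

### 3.3 Global Structure of the Minimal Realizations

**Theorem 3.3.** *Assume Condition 2.3, and let $\mathcal C=\sigma(X)\cap\sigma(Y)$.*

1. *If $X\perp Y\mid\mathcal C$, then $\mathbb M=\{\mathcal C\}$.*
2. *Otherwise $\mathbb M$ is complete coanalytic. More precisely, there is a Borel map $T\mapsto S_T$ from trees on $\mathbb N$ to observable and constructible realizations of $(X,Y)$ such that $S_T$ is minimal if and only if $T$ is well-founded.*

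**Corollary 3.4.** *In case 2, $\mathbb M$ has no Borel parametrization, even with repetitions, and no Borel criterion characterizes minimality.*

*In particular, consider the σ-fields obtained from $\sigma(X)$, $\sigma(Y)$ and $\sigma(S)$ by countable joins, countable intersections and projections*
$$\sigma(\mathcal F\mid\mathcal G)=\sigma\big(E_{\mathcal G}f:\ f\in L^\infty(\mathcal F)\big).$$
*No countable Boolean combination of inclusions and conditional independence relations among these σ-fields characterizes minimality of $S$.*

Both statements are proved in Appendix B.3.

**Comparison with prior work.** Observability and constructibility are the identities $\sigma(\sigma(Y)\mid\sigma(S))=\sigma(S)=\sigma(\sigma(X)\mid\sigma(S))$. It was known that these two do not suffice [13]. Corollary 3.4 shows that no countable list of further conditions of this kind can repair them, even for one fixed pair $(X,Y)$. Case 1 is the elementary situation in which the state is recoverable from each view alone, as in [5, 16]. Under Condition 2.3 it is the only situation that admits a Borel classification.

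**Proof sketch.**

*Stage 1: reducing to lines.* By Theorem 3.2, a strict reduction collapses affine subspaces inside level sets of $\theta$.

*Stage 2: encoding the tree.* We choose $\theta=\theta_T$ so that these subspaces are lines, each labelled by a binary sequence. Nodes of $T$ give labels that are eventually $1$. Infinite branches give labels with infinitely many zeros.

*Stage 3: packing the lines.* For a label with infinitely many zeros, the lines partition $K$ and yield a strict reduction. For any other label, moving along the lines preserves measure but is many-to-one. This prevents a set of positive measure from being collapsed along them.

### 3.4 Minimality of Countably Valued States

Let $S$ be a realization with countably many values, each of positive probability. Condition 2.3 is not needed here. Write $\mu_a$ and $\nu_a$ for the laws of $X$ and $Y$ given $S=a$.

A value $c$ *crosses* a set $\Gamma$ of values if there are $a,b\in\Gamma$ such that $\mu_c$ is not singular to $\mu_a$ and $\nu_c$ is not singular to $\nu_b$. Let $\mathrm{cl}(a,b)$ be the smallest set that contains $a$ and $b$ and every value that crosses it.

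**Theorem 3.5.** *The state $S$ is minimal if and only if, for all $a\ne b$, the views $X$ and $Y$ are dependent given the event $\{S\in\mathrm{cl}(a,b)\}$.*

Appendix B.4 contains the proof.

**Interpretation.** Joint recoverability makes the values of $S$ occupy disjoint rectangles, so only one candidate merger per pair of values needs testing. For a finite probability table and $k$ states, there are $\binom k2$ closures. Each needs at most $k$ enlargement steps and one rank test, so minimality is decidable in polynomial time. The closure procedure adapts the irreducibility test for subcube partitions of Filmus et al. [3, §2.1].

## 4 Examples

In the first two examples the views are dependent and their joint law is equivalent to the product of its marginals. Hence $\mathcal C$ is trivial, and case 2 of Theorem 3.3 applies once Condition 2.3 is checked.

**Gaussian vectors.** Let $(X,Y)$ have nonsingular covariance, with cross-covariance of rank strictly between $0$ and $\min(\dim X,\dim Y)$. The uncorrelated canonical variables serve as $\varepsilon_1$ and $\varepsilon_2$. Two coordinates on each side are enough.

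**Past and future.** Let $(y_t)$ be a stationary Gaussian AR(1) process with coefficient $0<|\rho|<1$. Put $X=(y_t)_{t<0}$ and $Y=(y_t)_{t\ge0}$. Condition 2.3 holds with
$$X'=y_{-1},\quad Y'=y_0,\quad \varepsilon_1=(y_{t-1}-\rho y_t)_{t<0},\quad \varepsilon_2=(y_{t+1}-\rho y_t)_{t\ge0}.$$
The linear theory has exactly two minimal states here, $y_{-1}$ and $y_0$. The nonlinear minimal states form a complete coanalytic set.

The same holds for a stationary finite Markov chain that has positive transition probabilities and is not i.i.d. Code the past and the future as real numbers, and take for $\varepsilon_1,\varepsilon_2$ their conditional quantile transforms given $y_{-1}$ and $y_0$, respectively.

**Markovian realizations.** A *Markovian realization* of a stationary process $y$ is a sequence $S_t=f((y_{t+u})_{u\in\mathbb Z})$ such that
$$(y_u,S_u)_{u<0}\perp(y_u,S_u)_{u\ge0}\mid S_0 .$$
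It is minimal if no other Markovian realization has a strictly smaller $\sigma(S_0)$.

Let $(X_t,Y_t)$ be i.i.d. copies of a Gaussian pair in $\mathbb R^2\times\mathbb R^2$ from the first example. Then $y_t=(Y_t,X_{t+1})$ is a Gaussian moving average of order one. For $W_t=f(X_t,Y_t)$, the past above consists of $X_0$ and the pairs of negative index. The future consists of $Y_0$, $W_0$ and the pairs of positive index. So $(W_t)$ is a Markovian realization exactly when $X_0\perp Y_0\mid W_0$.

The sequence built from $S_T$ is therefore minimal exactly when $T$ is well-founded. Thus the minimal Markovian realizations of $y$ do not form an analytic set either.

## 5 Conclusion

The σ-algebraic realization problem has no Borel solution. For every pair with private randomness, the minimal realization is unique or the minimal realizations cannot be classified by Borel means. An exact criterion does exist for countably valued states.

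The dichotomy depends on Condition 2.3. Appendix C shows that the negative result also occurs without private randomness, but we do not decide every such pair. Two correlated scalar Gaussian variables are a natural remaining case.

## References

1. R. R. Bahadur. Measurable subspaces and subalgebras. *Proc. Amer. Math. Soc.* 6, 1955.
2. G. Feldman. *Functional Equations and Characterization Problems on Locally Compact Abelian Groups.* EMS, 2008.
3. Y. Filmus, E. A. Hirsch, S. Kurz, F. Ihringer, A. Riazanov, A. Smal, M. Vinyals. Irreducible subcube partitions. arXiv:2212.14685.
4. M. Foreman, D. J. Rudolph, B. Weiss. The conjugacy problem in ergodic theory. *Ann. of Math.* 173, 2011.
5. P. Gács, J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory* 2, 1973.
6. A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.
7. L. Kong, B. Huang, F. Xie, E. Xing, Y. Chi, K. Zhang. Identification of nonlinear latent hierarchical models. *NeurIPS*, 2023. arXiv:2306.07916.
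8. A. Lindquist, G. Picci. Realization theory for multivariate stationary Gaussian processes. *SIAM J. Control Optim.* 23, 1985.
9. A. Lindquist, G. Picci, G. Ruckebusch. On minimal splitting subspaces and Markovian representations. *Math. Systems Theory* 12:271–279, 1979.
10. H. P. McKean. Brownian motion with a several-dimensional time. *Theory Probab. Appl.* 8, 1963.
11. C. van Putten, J. H. van Schuppen. On stochastic dynamical systems. Report BW 101/79, Mathematisch Centrum, 1979.
12. C. van Putten, J. H. van Schuppen. The weak and strong Gaussian probabilistic realization problem. *J. Multivariate Anal.* 13, 1983.
13. C. van Putten, J. H. van Schuppen. Invariance properties of the conditional independence relation. *Ann. Probab.* 13:934–945, 1985.
14. J. H. van Schuppen. The strong finite stochastic realization problem: preliminary results. In *Analysis and Optimization of Systems*, 179–190. Springer, 1982.
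15. J. H. van Schuppen. Stochastic realization problems. In *Three Decades of Mathematical System Theory*, 480–523. Springer, 1989.
16. J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

# Appendix

## A Detailed Literature Review

σ-fields that make two others conditionally independent appear as *splitting fields* in McKean [10]. Realization theory calls a splitting field *strong* or *internal* when it is contained in $\sigma(X,Y)$, as in Definition 2.1. Lindquist, Picci and Ruckebusch [9] found all minimal splitting subspaces of a Hilbert space, and [8] develops the resulting theory of Gaussian processes. The classification in [12] concerns states that are jointly Gaussian with the observations, so it is consistent with Section 4. The general problem is formulated in [11, 13], its finite version is studied in [14], and [15] surveys the field.

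Reductions of an internal splitting field are again internal. Our negative result on characterization therefore also applies when non-internal fields are admitted.

In representation learning, the shared variable is often assumed to be recoverable from each view [16]. Kong et al. [7] replaced this by joint recoverability, which is exactly the internal condition of realization theory. They do not study minimal splitting fields or their classification.

Settling a classification problem by proving non-Borelness follows the example of [4]. The coding of trees by binary sequences in Appendix B.3 is the one behind Hurewicz's theorem on compact sets of rationals [6, §27.B].

## B Proofs

### B.1 Proof for Theorem 3.1

Let $\omega=e^{2\pi\mathrm i/3}$. For a continuous linear form $\alpha:K\to\mathbb F_3$, put
$$x_i=|\mathbb E\,\omega^{\alpha(\ell_i)}|,\qquad y_j=|\mathbb E\,\omega^{\alpha(r_j)}| .$$
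Up to sign and order, $\ell_i+r_j$ and $\ell_i-r_j$ are the remaining two forms $\ell_{3-i}$ and $r_{3-j}$. Independence gives
$$x_{3-i}=y_{3-j}=x_iy_j\qquad\text{for all }i,j.$$
The four numbers are therefore equal, and their common value is its own square. So either all four vanish, or $\alpha(p)$ and $\alpha(q)$ are almost surely constant.

Let $\Lambda$ be the linear space of forms of the second kind, and let $H$ be their common kernel. Since $\Lambda$ is countable, the law is carried by one coset of $H\times H$.

Every character of $K^2$ has the form
$$\omega^{\alpha(p)+\beta(q)}=\omega^{(\alpha-\beta)(\ell_1)}\,\omega^{\beta(r_1)}.$$
By independence, its expectation vanishes unless $\alpha,\beta\in\Lambda$. Translation by $H\times H$ thus changes no Fourier coefficient, and the law is uniform on the coset.

Any two of the four forms restrict to an automorphism of $H\times H$, which gives the last assertion. ∎

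### B.2 Proof for Theorem 3.2

**The common part.** A variable that is almost surely a function of $X$ and also a function of $Y$ is conditionally independent of itself given any realization. Hence
$$\sigma(X)\cap\sigma(Y)\subset\sigma(W)\quad\text{for every realization }W. \tag{3}$$

Product components form a Borel set. In a product component, $\mu=\int n\,d\nu$ and $\nu=\int m\,d\mu$. So $D$ is contained in the event $D'$ that $(\int n\,dM,\,M)$ is a product component.

Given $X'$, the variable $Y'$ has law $M$. On $D'$ we therefore have $N=\int n\,dM$ almost surely. Thus $D=D'$ almost surely, and $D\in\sigma(M)$. By symmetry $D\in\sigma(N)$. On $D$, the predictors $M$ and $N$ determine each other. By (3), every realization determines the event $D$ and the value of $M$ on $D$.

**The conditional laws given $S_\theta$.** Let $\gamma_\tau$ be the standard normal law conditioned on $(\tau,\infty)$. Recall that $X'\perp Y'\mid M$ and $X'\perp Y'\mid N$.

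- On $\mathsf L$, the variables $I,J,B,X',Y'$ are independent given $S_\theta$. The indices $I,J$ are uniform, $B$ has law $\gamma_{A-\theta(p)}$, $Y'$ has law $M$, and $X'$ has its conditional law given $M$.
- On $\mathsf R$, the symmetric description holds, with $A\sim\gamma_{B+\theta(p)}$ and $X'\sim N$.
- On $D$, the variables $U,V,A,B,X',Y'$ are independent given $M$, and the first four keep their laws.

In each case $X\perp Y\mid S_\theta$.

The conditional law of $Y$ determines $S_\theta$ as follows. Its $V$-marginal is atomless on $D$. Off $D$ it has the two atoms $(j,r_j(Z))$, which determine $Z$. Its $B$-marginal is $\gamma_{A-\theta(p)}$ on $\mathsf L$ and a point mass at $B$ on $\mathsf R$. Its $Y'$-marginal is $M$ on $D\cup\mathsf L$, and on $\mathsf R$ it is a law under which $n=N$ almost everywhere. So $S_\theta$ is observable. Constructibility is symmetric.

**Reductions.** Let $W$ be a reduction. By the first paragraph, almost every $w$ either satisfies alternative 1 or has $\mathbb P_w(D)=0$. For almost every $w$ of the second kind, the following hold under $\mathbb P_w$.

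- **(a)** $X\perp Y$.
- **(b)** $(I,J)$ is uniform and independent of $(Z,A,B,X',Y')$. This holds because $W$ is a function of the latter variables.
- **(c)** Put $\tau=A-\theta(p)$, which is a function of $(X,V)$. Given $(X,V)$ and the event $\mathsf L$, the pair $(B,Y')$ has law $\gamma_\tau\otimes M$.

Statement (c) is true under $\mathbb P$. It survives conditioning on $W$ because, on $\mathsf L$, the variable $W$ is a function of $(X,V)$. The symmetric statement holds for $\mathsf R$. Fix such a $w$ and work under $\mathbb P_w$.

*Step 1: the first layer.* By (a), $U\perp V$. This persists after conditioning on $\{I=i\}\cap\{J=j\}$, and by (b) that conditioning does not change the law of $Z$. Hence $\ell_i(Z)\perp r_j(Z)$ for all $i,j$. By Theorem 3.1, $Z$ is uniform on a coset of $H\times H$, and
$$\ell_1(Z)\perp\ell_2(Z),\qquad r_1(Z)\perp r_2(Z). \tag{4}$$

*Step 2: the outcome of the race.* Let $\kappa_v$ be the law of $(B,Y')$ given $V=v$. By (a), it is also the law given $(X,V)=(x,v)$. So (c) says that, for almost every $(x,v)$ under the product of the two marginals,
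$$\kappa_v\big(B>\tau(x,v)\big)>0\quad\Longrightarrow\quad \kappa_v\big(\cdot\mid B>\tau(x,v)\big)=\gamma_{\tau(x,v)}\otimes m(x'). \tag{5}$$

Suppose that $\mathbb P_w(\mathsf L)>0$. By Fubini's theorem, there is a $v$ such that (5) holds for almost every $x$ and its premise holds on a non-null set of $x$. Choose $x_0$ satisfying both, and put $\nu=m(x_0')$. Then $\kappa_v(B>b)>0$ for every real $b$. For all large $b$, the variable $Y'$ has law $\nu$ under $\kappa_v(\cdot\mid B>b)$.

The premise of (5) therefore holds for every $x$. Conditioning its conclusion on $B>b$ for large $b$ gives $m(x')=\nu$ for almost every $x$. Together with (c), this shows that
$$M=\nu\ \text{ almost surely},\qquad \mathbb P_w(Y'\in\cdot)\ge\mathbb P_w(\mathsf L)\,\nu .$$
In the same way, if $\mathbb P_w(\mathsf R)>0$, there is a law $\mu$ with
$$N=\mu\ \text{ almost surely},\qquad \mathbb P_w(X'\in\cdot)\ge\mathbb P_w(\mathsf R)\,\mu .$$

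If both probabilities were positive, then $m=\nu$ would hold $\mu$-almost everywhere and $n=\mu$ would hold $\nu$-almost everywhere. Then $(N,M)$ would be a product component, contradicting $\mathbb P_w(D)=0$. So one outcome has probability one. By symmetry, assume that it is $\mathsf L$. We have shown that $M$ is then constant.

*Step 3: the handicap.* Now (5) gives $\kappa_V=\gamma_\tau\otimes M$ almost surely, so $\tau=F(V)$ for a Borel function $F$. Since $\tau$ is a function of $(A,Z)$, statement (b) gives
$$\tau=F(1,r_1(Z))=F(2,r_2(Z))\quad\text{almost surely}.$$
By (4), $\tau$ is constant.

Consequently $A=\tau+\theta(p)$ is a function of $(U,V)$. By (a), $A\perp V\mid U$, so $A$ is a function of $U$ alone. The same argument with $\ell_1,\ell_2$ in place of $r_1,r_2$ shows that $A$ is constant. Hence $\theta(p)=A-\tau$ and $\zeta=(\text{left},A,M)$ are constant. ∎

### B.3 Proofs for Theorem 3.3 and Corollary 3.4

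Case 1 follows from (3). Suppose from now on that we are in case 2. Then $\mathbb P(D)<1$. Otherwise $M$ would be a $\mathcal C$-measurable realization, and (3) would give $\sigma(M)=\mathcal C$, which is case 1.

**Coding a tree.** Let $T$ be a nonempty tree on $\mathbb N=\{0,1,\dots\}$. Let $T^*$ be the set of finite prefixes of the binary sequences
$$1^{k_1}0\,1^{k_2}0\cdots1^{k_j}0\,1^\infty,\qquad (k_1,\dots,k_j)\in T .$$
Let $[T^*]$ be the set of binary sequences all of whose prefixes lie in $T^*$. Then $T$ has an infinite branch if and only if some $s\in[T^*]$ has infinitely many zeros. If $T$ is well-founded, every $s\in[T^*]$ is eventually $1$, so $[T^*]$ is countable.

**The function $\theta_T$.** A *word* is a finite, possibly empty sequence $a=((s^a_i,d^a_i))_{i\le|a|}$ over the alphabet $\{0,1\}\times\mathbb F_3$. We name the coordinates of $K$
$$e_a\ (a\text{ a word}),\qquad d_i\ (i\ge1),\qquad c_k\ (k\ge1).$$
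For $t\in\mathbb F_3$, put $K_t=\{e_\varnothing=t\}$. Enumerate the following $\mathbb F_3$-valued functions of $(e,d)$ as $g_1,g_2,\dots$, in an order that does not depend on $T$.

- **(G1)** $e_ae_b$, whenever neither of $a,b$ is a prefix of the other.
- **(G2)** $\big(\sum_{|a|=i}e_a-e_\varnothing\big)^2$, for $i\ge1$.
- **(G3)** $\mathbf 1[s^a\notin T^*]\,e_a^2$, for each word $a$.
- **(G4)** $\big(d_i-\sum_{|a|=i+1}s^a_i\,d^a_{i+1}\,e_a\big)^2$, for $i\ge1$.
- **(G5)** $e_\varnothing\sum_{|a|=i}d^a_i\,e_a+\mathbf 1[e_\varnothing=0]\,d_i$, for $i\ge1$.

Put $\tilde c_k=c_k-g_k(e,d)$, represented in $\{0,1,2\}$, and define
$$\theta_T=\sum_{k\ge1}4^{-k}\,\tilde c_k,\qquad S_T=S_{\theta_T}.$$
The function $\theta_T(p)$ is jointly continuous in $(T,p)$. Its level sets are those of the sequence $\tilde c$.

For $p\in K_0$ and a binary sequence $s$, define $h=h_s(p)\in K_1$ by
$$e_a(h)=\mathbf 1\big[a\text{ is a prefix of }((s_i,d_i(p)))_{i\ge1}\big],$$
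$$d_i(h)=s_i\,d_{i+1}(p),\qquad c_k(h)=g_k(p+h)-g_k(p).$$
The last formula is not circular, because $g_k$ does not involve $c$.

**Lemma B.1.** *The affine lines on which $\theta_T$ is constant are exactly the lines $p+\mathbb F_3\,h_s(p)$ with $p\in K_0$ and $s\in[T^*]$. Such a line determines $p$ and $s$.*

*Proof.* A function $\mathbb F_3\to\mathbb F_3$ is affine exactly when its three values sum to zero. Hence $\theta_T$ is constant on $p+\mathbb F_3h$ if and only if, for all $k$,
$$\sum_{t\in\mathbb F_3}g_k(p+th)=0\qquad\text{and}\qquad c_k(h)=g_k(p+h)-g_k(p). \tag{6}$$
For linear forms $\lambda,\lambda'$ we have
$$\sum_{t\in\mathbb F_3}(\lambda\lambda')(p+th)=-\lambda(h)\lambda'(h).$$
So for (G1)–(G4), the first equation in (6) says that $g_k(h)=0$.

Suppose that (6) holds and $h\neq0$. By (G1), the words with $e_a(h)\ne0$ form a chain under the prefix order. In particular there is at most one of each length. If $e_\varnothing(h)=0$, then (G2) gives $e(h)=0$, (G4) gives $d(h)=0$, and (6) gives $c(h)=0$. This contradicts $h\neq0$.

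We may therefore parametrize the line, in exactly one way, so that $e_\varnothing(h)=1$ and $p\in K_0$. By (G2), $e(h)$ is the indicator of the prefixes of one infinite sequence $((s_i,\delta_i))_{i\ge1}$. Then:

- (G3) says that $s\in[T^*]$;
- the sum in (6) for (G5) equals $-\delta_i+d_i(p)$, so $\delta_i=d_i(p)$;
- (G4) says that $d_i(h)=s_i\delta_{i+1}$.

Thus $h=h_s(p)$. The same computations show that $h_s(p)$ satisfies (6) whenever $s\in[T^*]$. ∎

**Lemma B.2.** *For $s\in[T^*]$ and $t\in\mathbb F_3$, let $\Theta_{s,t}(p)=p+t\,h_s(p)$. This map preserves $\theta_T$ and carries the uniform law on $K_0$ to the uniform law on $K_t$. Moreover:*

1. *If $s$ has infinitely many zeros, then $\Theta_{s,t}$ is a bijection.*
2. *If $s$ is eventually $1$, there is a measure-preserving bijection $\iota$ of $K_0$ that has no fixed point, preserves $\theta_T$, and satisfies $\Theta_{s,1}\circ\iota=\Theta_{s,1}$.*

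*Proof.* In the coordinates $(e,d,\tilde c)$, the uniform law is still the product of uniform laws. By Lemma B.1,
$$\Theta_{s,t}(e,d,\tilde c)=\big(e+t\chi(d),\ \Phi_td,\ \tilde c\big),\qquad (\Phi_td)_i=d_i+t\,s_i\,d_{i+1}.$$
Here $\chi(d)$ is the $e$-part of $h_s(p)$, which depends on $p$ only through $d$.

The map $\Phi_t$ is a continuous endomorphism of $\mathbb F_3^{\mathbb N}$. Any finite initial segment of its output can be prescribed by solving backwards, so it is surjective by compactness. A continuous surjective endomorphism of a compact group preserves Haar measure. For fixed $d$, the map on $e$ is a translation. This proves the first assertion.

The kernel of $\Phi_t$ is given by $d_i=-t\,s_i\,d_{i+1}$. If $s_j=0$, these equations force $d_1=\dots=d_j=0$. This proves part 1.

If $s_i=1$ for all $i\ge i_0$, set $\delta_i=(-1)^i$ for $i\ge i_0$ and extend backwards by the recursion with $t=1$. Then $\delta$ is a nonzero element of $\ker\Phi_1$. The map
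$$\iota(e,d,\tilde c)=\big(e+\chi(d)-\chi(d+\delta),\ d+\delta,\ \tilde c\big)$$
has the properties in part 2. ∎

**If $T$ has an infinite branch, then $S_T$ is not minimal.** Choose $s\in[T^*]$ with infinitely many zeros. By Lemma B.2, there is a unique decomposition
$$Z=(p_0+th,\ q_0+t'h),\qquad p_0,q_0\in K_0,\quad t,t'\in\mathbb F_3,\quad h=h_s(p_0).$$
The variables $p_0,q_0,t,t'$ are independent and uniform. Let $W=M$ on $D$, and $W=(p_0,q_0,\zeta)$ on $D^c$.

Since $\theta_T(p)=\theta_T(p_0)$, the variable $W$ is a function of $(p_0,q_0,A,B,X',Y')$. Given $W$ on $D^c$, the tuple $(I,J,t,t')$ is therefore uniform and independent of $(A,B,X',Y')$. We have
$$U=\big(I,\ \ell_I(p_0,q_0)+\ell_I(t,t')\,h\big),\qquad V=\big(J,\ r_J(p_0,q_0)+r_J(t,t')\,h\big).$$
These are conditionally independent, because each $(\ell_i,r_j)$ is a bijection of $\mathbb F_3^2$. The pairs $(A,X')$ and $(B,Y')$ have the same conditional law as they do given $S_T$, so they are conditionally independent as well.

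Thus $W$ is a reduction. It does not determine $t$ on $D^c$, and $\mathbb P(D^c)>0$. So the reduction is strict.

**If $T$ is well-founded, then $S_T$ is minimal.** Suppose that $W=f(S_T)$ is a strict reduction. Let $\pi$ be the law of $S_T$, and let $\pi_w$ be its law given $W=w$. By Theorem 3.2, for a non-null set of $w$, the law $\pi_w$ is uniform on a set
$$\big((p,q)+H\times H\big)\times\{\zeta\}\qquad\text{with }H\ne0 .$$
The function $\theta_T$ is almost everywhere constant on $p+H$. By continuity it is constant there.

By Lemma B.1, every nonzero $h\in H$ has $e_\varnothing(h)\ne0$. So $H$ is one-dimensional and $\pi_w$ is uniform on nine points. Also $p+H=p_0+\mathbb F_3h_s(p_0)$ for a unique $p_0\in K_0$ and a unique label $s\in[T^*]$.

Since $[T^*]$ is countable, one label $s$ occurs on a non-null Borel set of $w$. After discarding a null set, each $\pi_w$ is carried by $f^{-1}(w)$. The nine-point supports with label $s$ are then pairwise disjoint. Their union $G$ is Borel, since it consists of the states $\xi$ for which $f(\xi)$ lies in that Borel set and $\pi_{f(\xi)}(\{\xi\})>0$.

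Let $G_t$ be the part of $G$ on which $p\in K_t$. Each support has three points in each part, so
$$\pi(G_0)=\pi(G_1)>0. \tag{7}$$

Let $\Theta=\Theta_{s,1}$ and $\iota$ act on states $(p,q,\zeta)$ by changing only $p$. On $D^c$ the variable $Z$ is uniform, and the conditional law of $\zeta$ given $Z$ depends only on $\theta_T(p)$. By Lemma B.2, $\iota$ preserves the restriction of $\pi$ to $\{p\in K_0\}$, and $\Theta$ carries that restriction to the restriction of $\pi$ to $\{p\in K_1\}$.

Within each support, $\Theta$ maps the three points of $G_0$ bijectively to the three points of $G_1$. The supports are disjoint, so $\Theta$ is injective on $G_0$. Since $\Theta\iota=\Theta$ and $\iota$ has no fixed point, $G_0$ and $\iota G_0$ are disjoint subsets of $\Theta^{-1}G_1$. Hence
$$2\pi(G_0)\le\pi(\Theta^{-1}G_1)=\pi(G_1),$$
which contradicts (7).

**Descriptive complexity.** The conditional laws in Appendix B.2 are jointly Borel in $T$ and the sample point. So $T\mapsto\mathbb E[f\,\mathbb E(g\mid S_T)]$ is Borel for all bounded Borel $f,g$. The weak and strong operator topologies agree on orthogonal projections. Therefore $T\mapsto\sigma(S_T)$ is a Borel map, and it reduces well-foundedness to membership in $\mathbb M$.

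The realizations form a closed subset of $\mathbb S$. They are defined by the identities $E_{\mathcal G}(fg)=E_{\mathcal G}f\cdot E_{\mathcal G}g$ for bounded $f=f(X)$ and $g=g(Y)$. Inclusion of σ-fields is a closed relation. So the pairs of realizations $\mathcal G'\subsetneq\mathcal G$ form a Borel set. The non-minimal realizations are its projection, and hence form an analytic set. Thus $\mathbb M$ is coanalytic, and the reduction above makes it complete. ∎

**Proof of Corollary 3.4.** The set $\mathbb M$ is not analytic, which gives the first statement. For the second, inclusion and conditional independence are closed relations on $\mathbb S$. It remains to check that the three operations are Borel.

Suppose that bounded functions $u_1,u_2,\dots\in L^2$ depend on a parameter in a Borel way, with bounds that do not depend on the parameter. The space $L^2(\sigma(u_1,u_2,\dots))$ is the closed span of their monomials. Gram–Schmidt orthogonalization shows that its projection is Borel in the parameter.

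Let $(f_k)$ be a dense sequence of bounded functions in $L^2$. The functions $E_{\mathcal G_j}f_k$ generate $\bigvee_j\mathcal G_j$, and the functions $E_{\mathcal G}E_{\mathcal F}f_k$ generate $\sigma(\mathcal F\mid\mathcal G)$. So joins and projections are Borel. Finally, $E_{\mathcal F\cap\mathcal G}=\lim_k(E_{\mathcal F}E_{\mathcal G})^k$ by von Neumann's alternating projection theorem, and countable intersections are strong limits of finite ones. ∎

### B.4 Proof for Theorem 3.5

Call a set $\Gamma$ of values *mergeable* if $X$ and $Y$ are independent given $\{S\in\Gamma\}$. A reduction partitions the values into mergeable sets, and every singleton is mergeable. So $S$ is non-minimal exactly when some mergeable set has at least two elements. It suffices to show that if $\Gamma$ is mergeable and $a,b\in\Gamma$, then $\mathrm{cl}(a,b)$ is mergeable.

Let $\mathbb P_X,\mathbb P_Y$ be the marginal laws, and put
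$$E_c=\{d\mu_c/d\mathbb P_X>0\},\qquad F_c=\{d\nu_c/d\mathbb P_Y>0\}.$$
For a set $\Delta$ of values, let $E_\Delta$ and $F_\Delta$ be the corresponding unions. Statements about sets are modulo $\mathbb P_X\otimes\mathbb P_Y$-null sets.

The law given $S=c$ is $\mu_c\otimes\nu_c$, which is equivalent to $\mathbb P_X\otimes\mathbb P_Y$ restricted to $E_c\times F_c$. These laws are mutually singular because $S$ is a function of $(X,Y)$. So the rectangles $E_c\times F_c$ are disjoint. A value $c$ crosses $\Delta$ exactly when its rectangle meets $E_\Delta\times F_\Delta$.

Since $\Gamma$ is mergeable, its rectangles tile $E_\Gamma\times F_\Gamma$. Hence every value that crosses $\Gamma$ belongs to $\Gamma$, and $\Delta=\mathrm{cl}(a,b)$ is contained in $\Gamma$. The tiles that meet $E_\Delta\times F_\Delta$ are exactly those of $\Delta$, and they lie inside it. So the law given $\{S\in\Delta\}$ is the product law given $\{S\in\Gamma\}$, conditioned on the rectangle $E_\Delta\times F_\Delta$. It is again a product. ∎

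## C Relaxation of Condition 2.3

The states $S_T$ use noise that plays no role in prediction. One might hope to recover a classification by first reducing each view to its predictor. This does not help in general.

**Proposition C.1.** *There is a pair $(\tilde X,\tilde Y)$ such that $\tilde X$ is a function of $\mathbb P(\tilde Y\in\cdot\mid\tilde X)$, $\tilde Y$ is a function of $\mathbb P(\tilde X\in\cdot\mid\tilde Y)$, and the minimal realizations form a complete coanalytic set.*

*Proof.* Take $(X,Y)$ as in case 2 of Theorem 3.3, with values in disjoint spaces $\mathcal X$ and $\mathcal Y$. Let $(\tilde X,\tilde Y)$ equal $(X,Y)$, $(X,X)$ or $(Y,Y)$, according to an independent uniform choice among three scenarios.

Given $\tilde X=x\in\mathcal X$, the law of $\tilde Y$ restricted to $\mathcal X$ is $\frac12\delta_x$. Given $\tilde X=y\in\mathcal Y$, the law of $\tilde Y$ is $\delta_y$. So this conditional law determines $\tilde X$. The statement for $\tilde Y$ is symmetric.

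Let $\tilde S_T$ record the scenario together with $S_T$, $X$ or $Y$, respectively. This is a realization, and it depends on $T$ in a Borel way. Let $W$ be a reduction, and suppose that the second scenario $\{\tilde Y\in\mathcal X\}$ has positive probability under $\mathbb P_w$. On that event $\tilde X=\tilde Y$, so independence forces $\tilde X$ to be a constant in $\mathcal X$. This excludes the third scenario. It also excludes the first, because the law of $X$ given $S_T$ is never a point mass. Hence $\tilde S_T$ is constant under $\mathbb P_w$. The third scenario is handled symmetrically.

Every reduction therefore retains $\tilde S_T$ in the last two scenarios and is a reduction of $S_T$ in the first. Conversely, every reduction of $S_T$ extends in this way. So $\tilde S_T$ is minimal exactly when $T$ is well-founded. The coanalytic upper bound in Appendix B.3 holds for every pair, which completes the proof. ∎
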